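# Weak subdifferentials and an extension of Preiss's theorem to all separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a real Lipschitz function on a separable Banach space, let $Z$ be a nonempty norm separable subset of the dual, and let $\varepsilon>0$. We find a dense set of points $x$ of Gâteaux differentiability at which, for all $z\in Z$ at once, the pointwise Lipschitz constant of $f-z$ exceeds $\|f'(x)-z\|_*$ by at most $\varepsilon\operatorname{dist}(f'(x),Z)$. Up to this error, the derivative then determines the local weak subgradients with linear part in $Z$. The result contains Preiss's theorem for spaces with separable dual, and it yields points of Fréchet differentiability whenever the set of Gâteaux derivatives is norm separable. The error term can be dropped for all equivalent norms if and only if the dual is separable. Applications to optimality conditions are given.

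**Key words:** Weak subdifferential, Lipschitz function, Fréchet differentiability, non-Asplund space, optimality condition

## 1. Introduction

A derivative describes a function along each line separately, whereas a subgradient inequality has to hold in all directions at once. For a Lipschitz function on a finite dimensional space, compactness of the unit sphere leads from the first kind of information to the second. In infinite dimensions this passage is a basic difficulty of nonsmooth analysis.

Weak subgradients, due to Azimov and Gasimov [1], support a function by a linear functional plus a multiple of the norm. They underlie the augmented Lagrangian duality of [4]. Kasimbeyli and Mammadov [6, 7] expressed directional derivatives through weak subgradients and derived optimality conditions in Euclidean spaces. Hassani, Mammadov and Jamshidi [5] studied this relation in reflexive strictly convex spaces, under a semicontinuity assumption and with weak compactness in place of compactness. Their work leads to the question of how much of the weak subdifferential is determined by derivatives when no compactness is available.

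The answer is clear at a point of Fréchet differentiability. By a theorem of Preiss [14], every real Lipschitz function on a space with separable dual has such points. Every other separable Banach space has an equivalent norm that is nowhere Fréchet differentiable [8]. For a function on an arbitrary separable space, Lindenstrauss and Preiss [9] obtained points of Fréchet differentiability when the *weak\* closure* of the set of Gâteaux derivatives is norm separable. In [10] they assumed only that the set itself is separable. That result excludes a $\sigma$-porous set and a $\Gamma$-null set, and in general two such sets can cover the space.

In this paper we prove a form of Preiss's theorem that holds for every real Lipschitz function $f$ on every separable Banach space $\mathbf X$. Given a nonempty norm separable set $Z\subset \mathbf X^*$ and $\varepsilon>0$, there is a dense set of points $x$ of Gâteaux differentiability such that

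$$\limsup_{u\to0}\frac{|f(x+u)-f(x)-\langle z,u\rangle|}{\|u\|}\le\|f'(x)-z\|_*+\varepsilon\operatorname{dist}(f'(x),Z),\quad\forall z\in Z. \tag{1.1}$$

The left side is never smaller than $\|f'(x)-z\|_*$, so (1.1) almost determines the local weak subgradients with linear part in $Z$. If $f'(x)\in Z$, then (1.1) says that $f$ is Fréchet differentiable at $x$. This removes the weak\* closure from the theorem of [9].

We also show that the error term is needed. If $\mathbf X^*$ is not separable, then for a suitable equivalent norm and a suitable $f$, inequality (1.1) with $\varepsilon=0$ and $Z=\{0\}$ fails at every point of Gâteaux differentiability.

Several ideas in the proof of (1.1) come from earlier work. Maximizing a directional derivative while controlling difference quotients, and testing maximality along a broken line, are due to Preiss [14]. Slices of the set of Gâteaux derivatives were used in [9]. Penalty terms and maximal functions were used by Lindenstrauss, Preiss and Tišer [11, 12]. In our setting there may be no slices of small diameter, so the derivatives produced by the iteration need not converge in norm. We make their distances to the points of $Z$ converge instead, and we use only one half of the broken line. The other half is the source of the error term.

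Section 2 contains the notation and the results that we quote. Estimate (1.1) is proved in Section 3, and the need for the error term in Section 4. In Section 5 we characterize the norms and directions for which local weak subgradients recover the Clarke derivative of every Lipschitz function, and we deduce optimality conditions.

## 2. Notations

Everywhere below, $\mathbf X\ne\{0\}$ is a real separable Banach space with closed unit ball $\mathbf B$ and unit sphere $\mathbf U$. The dual norm is $\|\cdot\|_*$ and the dual unit ball is $\mathbf B^*$. We write $t_+=\max\{t,0\}$.

For a Lipschitz function $f:\mathbf X\to\mathbb R$ and $t\ne0$, put

$$q_t(y,u)=\frac{f(y+tu)-f(y)}{t}.$$

The set of points of Gâteaux differentiability is denoted by $G_f$. Thus $y\in G_f$ if there is $f'(y)\in\mathbf X^*$ with $q_t(y,u)\to\langle f'(y),u\rangle$ as $t\to0$, for every $u$. Since $f$ is Lipschitz, it is then Fréchet differentiable at $y$ along every finite dimensional subspace. We also put

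$$\operatorname{lip}f(x)=\limsup_{0\ne u\to0}\frac{|f(x+u)-f(x)|}{\|u\|},\qquad \operatorname{lip}^-f(x)=\limsup_{0\neq u\to0}\frac{f(x)-f(x+u)}{\|u\|}.$$

In limits written as $y\to x$, the value $y=x$ is allowed.

**Definition 2.1** *([1]; see also [5]) A pair $(x^*,\alpha)\in\mathbf X^*\times\mathbb R$ is a weak subgradient of $f$ at $x$ on a set $\Omega$ if*

$$f(y)-f(x)\ge\langle x^*,y-x\rangle+\alpha\|y-x\|,\quad\forall y\in\Omega.$$

*We denote by $\partial^w_{\rm loc}f(x)$ the set of pairs for which this holds on some neighborhood $\Omega$ of $x$.*

The definitions give

$$\alpha<-\operatorname{lip}^-(f-x^*)(x)\ \Longrightarrow\ (x^*,\alpha)\in\partial^w_{\rm loc}f(x)\ \Longrightarrow\ \alpha\le-\operatorname{lip}^-(f-x^*)(x), \tag{2.1}$$

and, for $x\in G_f$,

$$\|f'(x)-x^*\|_*\le\operatorname{lip}^-(f-x^*)(x)\le\operatorname{lip}(f-x^*)(x). \tag{2.2}$$

We rely on three known results. The first is the infinite dimensional Rademacher theorem.

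**Proposition 2.2** *[2, Proposition 6.25 and Theorem 6.42] If $f:\mathbf X\to\mathbb R$ is Lipschitz, then $\mathbf X\setminus G_f$ is a Borel set that is null for every nondegenerate Gaussian measure.*

Such measures charge every ball, and their translates are again nondegenerate Gaussian measures. Fubini's theorem therefore gives the form that we use: for all $a,u\in\mathbf X$ there are arbitrarily small $w$ such that $a+w+tu\in G_f$ for almost every $t$. In particular, $G_f$ is dense. Integration along these lines shows that the Clarke derivative [3] satisfies

$$f^\circ(x;h):=\limsup_{y\to x,\ t\downarrow0}q_t(y,h)=\limsup_{G_f\ni y\to x}\langle f'(y),h\rangle. \tag{2.3}$$

The second is a form of the Hardy–Littlewood maximal inequality.

**Proposition 2.3** *(see [15, Theorem 8.18]) There is an absolute constant $C_0$ such that, for every Lipschitz function $\varphi$ on a compact interval $I$, the function*

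$$M(\xi)=\sup_{s\in I\setminus\{\xi\}}\frac{|\varphi(s)-\varphi(\xi)|}{|s-\xi|}$$

*satisfies $\int_IM^2\le C_0\int_I(\varphi')^2$.*

The third is a theorem of Stegall. Let $\Delta=\{0,1\}^{\mathbb N}$. A cylinder of length $n$ is a subset of $\Delta$ obtained by fixing the first $n$ coordinates.

**Proposition 2.4** *[16] Let $Y$ be a separable Banach space with nonseparable dual. There are a bounded linear operator $T:Y\to C(\Delta)$ and vectors $y_Q\in Y$, indexed by the cylinders $Q$, such that $\|y_Q\|\le2$ and $\|Ty_Q-1_Q\|_\infty\to0$ as the length of $Q$ tends to infinity.*

## 3. Gâteaux derivatives and weak subdifferentials

The main theorem rests on three lemmas. In all of them, $f:\mathbf X\to\mathbb R$ is $1$-Lipschitz and $Z\subset\mathbf X^*$ is nonempty and norm separable.

By a *test function* we mean a function on $\mathbf X^*$ of the form $\psi(x^*)=\sup_{v\in K}\langle x^*-z,v\rangle$, where $z\in\mathbf X^*$ and $K\subset\mathbf X$ is nonempty and bounded. Examples are $\|\cdot-z\|_*$ and $\langle\cdot,v\rangle$. The first lemma uses an argument of a kind familiar from the generic differentiability of convex functions [13].

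**Lemma 3.1** *Let $P:\mathbf X\to[0,\infty)$, and put*

$$V(u)=\sup_{y\in G_f}\big(\langle f'(y),u\rangle-P(y)\big),$$

$$S(u,\delta)=\{y\in G_f:\ \langle f'(y),u\rangle-P(y)>V(u)-\delta\}.$$

*Given finitely many test functions, $\eta>0$ and a nonempty open set $O\subset\mathbf X$, there are $u\in O$ and $\delta>0$ such that each of these functions has oscillation at most $\eta$ on the weak\* closure of $f'(S(u,\delta))$.*

**Proof:** The function $V$ is $1$-Lipschitz, so $S(u',\delta/2)\subset S(u,\delta)$ when $\|u'-u\|\le\delta/4$. Hence, for one test function $\psi$, the set of those $u$ that admit a suitable $\delta$ is open. A finite intersection of dense open sets is dense, so it suffices to treat one test function.

Put

$$m(u)=\inf_{\delta>0}\ \sup_{y\in S(u,\delta)}\psi(f'(y)),\qquad \bar m=\sup_{u\in O}m(u)<\infty .$$

Choose $u_0\in O$ with $m(u_0)>\bar m-\eta/3$, and $s>0$ with $u_0+sK\subset O$. Let $\delta_0=s\eta/6$. There are $y_0\in S(u_0,\delta_0)$ and $v\in K$ with $\langle f'(y_0)-z,v\rangle>\bar m-\eta/3$. Put $u=u_0+sv$. For $y\in S(u,\delta_0)$ we have

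$$V(u_0)+s\langle f'(y),v\rangle>V(u)-\delta_0>V(u_0)+s\langle f'(y_0),v\rangle-2\delta_0 ,$$

and hence $\langle f'(y)-z,v\rangle\ge\bar m-2\eta/3$.

Since $m(u)\le\bar m$, there is $\delta\in(0,\delta_0]$ such that $\psi(f'(y))\le\bar m+\eta/3$ on $S(u,\delta)$. The last two inequalities pass to the weak\* closure. On that closure, therefore, $\bar m-2\eta/3\le\psi\le\bar m+\eta/3$. □

The second lemma produces the point $x$ and a candidate $e^*$ for the derivative.

**Lemma 3.2** *Let $x_0\in G_f$, $h\in\mathbf U$ and $\varepsilon,\lambda\in(0,1)$. There are $x,e\in\mathbf X$ and $e^*\in\mathbf B^*$ with*

$$0<\|e\|\le2,\qquad\|x-x_0\|<\varepsilon,\qquad\langle e^*,h\rangle>\langle f'(x_0),h\rangle-\varepsilon, \tag{3.1}$$

*such that the functions*

$$\rho(y)=\sup_{t\ne0}|q_t(y,e)-q_t(x,e)|,\qquad \Gamma(y)=\langle f'(y)-e^*,e\rangle-\lambda\rho(y)^2$$

*have the following properties.*

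*(i) $q_t(x,e)\to\langle e^*,e\rangle$ as $t\to0$.*

*(ii) $\limsup_{G_f\ni y\to x}\Gamma(y)\le0$.*

*(iii) If $y_j\in G_f$, $y_j\to x$ and $\Gamma(y_j)\to0$, then $f'(y_j)\to e^*$ in the weak\* topology and $\|f'(y_j)-z\|_*\to\|e^*-z\|_*$ for every $z\in Z$.*

**Proof:** *Step 1: the iteration.* Let $(z_i)$ be dense in $Z$ and $(v_i)$ dense in $\mathbf B$. Put $s_k=2^{-k}$ and $\lambda_k=2^{-k}\lambda$ for $k\geq1$. Start with

$$e_0=h,\qquad\nu_0=\varepsilon/16,\qquad P_1(y)=4\|y-x_0\|/\varepsilon.$$

Suppose that $e_{k-1}$, $\nu_{k-1}$ and $P_k$ are defined. Apply Lemma 3.1 with $P=P_k$. It gives $e_k$ with $\|e_k-e_{k-1}\|<\nu_{k-1}$ and $\delta_k\in(0,\nu_{k-1}]$ such that the functions

$$\|\cdot-z_i\|_*\ \ (i\le k),\qquad\langle\cdot,v_i\rangle\ \ (i\le k),\qquad\langle\cdot,e_{k-1}\rangle \tag{3.2}$$

have oscillation at most $s_k/4$ on the weak\* closure $D_k$ of $f'(S_k)$. Here

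$$c_k=\sup_{y\in G_f}\big(\langle f'(y),e_k\rangle-P_k(y)\big),\qquad S_k=\{y\in G_f:\ \langle f'(y),e_k\rangle-P_k(y)>c_k-\delta_k\}.$$

Put $\nu_k=\min\{\delta_k/8,\ \lambda_ks_k^2/4\}$, and choose $x_k\in S_k$ with

$$\langle f'(x_k),e_k\rangle-P_k(x_k)>c_k-\nu_k. \tag{3.3}$$

Finally, define

$$\rho_k(y)=\sup_{t\ne0}|q_t(y,e_k)-q_t(x_k,e_k)|,$$

$$P_{k+1}(y)=P_k(y)+\lambda_k\big(\|y-x_k\|+(\rho_k(y)-s_k)_+^2\big).$$

Since $\nu_k\le\nu_{k-1}/8$, we have $\nu_{k-1}\le s_k/8$, and $(e_k)$ converges to a vector $e$ with $\|e-e_k\|\le2\nu_k$ for $k\geq0$. All these vectors lie within $1/8$ of $h$. The functions $\rho_k$ and $P_k$ are lower semicontinuous, and $\rho_k\le4$.

*Step 2: the limit.* From $P_{k+1}(x_k)=P_k(x_k)$ and (3.3) we get

$$c_{k+1}>c_k-2\nu_k. \tag{3.4}$$

Consequently every $y\in S_{k+1}$ satisfies $\langle f'(y),e_k\rangle-P_{k+1}(y)>c_k-4\nu_k$. It follows that $y\in S_k$ and that $P_{k+1}(y)-P_k(y)<4\nu_k\le\lambda_ks_k^2$. Thus

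$$S_{k+1}\subset S_k,\qquad\text{and}\qquad\|y-x_k\|\le s_k,\quad\rho_k(y)\le2s_k\quad\text{for }y\in S_{k+1}.$$

So $(x_k)$ converges to a point $x$, and $\rho_k(x)\le2s_k$ by lower semicontinuity. The sets $D_k$ are nonempty, weak\* compact and decreasing. Choose $e^*\in\bigcap_kD_k$.

For $y\in S_1$, comparison with $x_0$ gives

$$\langle f'(y),h\rangle-P_1(y)>\langle f'(x_0),h\rangle-3\nu_0.$$

In particular $P_1(y)<3$. Passing to limits, we obtain (3.1).

Both $e^*$ and $f'(x_k)$ belong to $D_k$. The last function in (3.2) therefore yields

$$|\langle e^*,e\rangle-\langle f'(x_k),e_k\rangle|+\|e-e_k\|\le s_k/4+4\nu_{k-1}<s_k. \tag{3.5}$$

Together with $\rho_k(x)\le2s_k$, this gives $\limsup_{t\to0}|q_t(x,e)-\langle e^*,e\rangle|\le3s_k$ for every $k$. This proves (i).

*Step 3: maximality.* The function $P=\sup_kP_k$ is finite. Put $c=\langle e^*,e\rangle-P(x)$. By (3.3), (3.5) and lower semicontinuity, $\limsup_kc_k\le\langle e^*,e\rangle-P_n(x)$ for every $n$. Hence $\limsup_kc_k\le c$, and summing (3.4) gives $c_k\le c+3\nu_k$.

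For $y\in G_f$ and every $k$,

$$\langle f'(y),e\rangle-P(y)\le\langle f'(y),e_k\rangle-P_k(y)+2\nu_k.$$

The right side is at most $c+5\nu_k$. If $y\notin S_k$, it is at most $c+5\nu_k-\delta_k$. Therefore

$$\langle f'(y),e\rangle-P(y)-c\le\begin{cases}0,&y\in G_f,\\-3\nu_k,&y\in G_f\setminus S_k.\end{cases} \tag{3.6}$$

*Step 4: the penalty near $x$.* By (i) and (3.5), there is $\tau_k>0$ such that

$$|q_t(x,e)-q_t(x_k,e_k)|+\|e-e_k\|<s_k\quad\text{for }0<|t|<\tau_k.$$

Treating $|t|<\tau_k$ and $|t|\ge\tau_k$ separately, we obtain

$$\rho_k(y)\le\max\{\rho(y)+s_k,\ \rho_k(x)+2\|y-x\|/\tau_k\}.$$

Hence

$$(\rho_k(y)-s_k)_+^2\le\rho(y)^2+(\rho_k(x)-s_k)_+^2+\omega_k(y),$$

where $0\le\omega_k\le16$ and $\omega_k(y)\to0$ as $y\to x$. Multiply by $\lambda_k$ and sum over $k$. The remaining terms of $P$ form a Lipschitz function, so $P(y)\le P(x)+\lambda\rho(y)^2+o(1)$. Thus

$$\Gamma(y)\le\langle f'(y),e\rangle-P(y)-c+o(1)\quad\text{as }G_f\ni y\to x.$$

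Now (ii) follows from (3.6). If $(y_j)$ is as in (iii), then (3.6) shows that, for each $k$, we have $y_j\in S_k$ for all large $j$. For those $j$, both $f'(y_j)$ and $e^*$ lie in $D_k$. The oscillation bounds for (3.2) and the density of $(z_i)$ and $(v_i)$ give (iii). □

For a linear subspace $E\ne\{0\}$ of $\mathbf X$, let $\|x^*\|_E$ be the norm of the restriction of $x^*$ to $E$. With $x$ as in Lemma 3.2, put

$$L_E(z)=\limsup_{E\setminus\{0\}\ni u\to0}\frac{|f(x+u)-f(x)-\langle z,u\rangle|}{\|u\|}.$$

The third lemma turns the information on nearby derivatives into an estimate at $x$.

**Lemma 3.3** *There is an absolute constant $C>1$ with the following property. Let $x,e,e^*$ be given by Lemma 3.2 with $\lambda\le1/C$. Let $E$ be a subspace containing $e$, and let $z\in\mathbf X^*$. Assume that $\|f'(y_j)-z\|_E\to\|e^*-z\|_E$ for every sequence $(y_j)$ as in (iii). Then*

$$L_E(z)\le\|e^*-z\|_E+C\lambda L_E(e^*).$$

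**Proof:** Put

$$F(u)=f(x+u)-f(x)-\langle e^*,u\rangle,\qquad p=z-e^*,\qquad m=\|p\|_E,\qquad N=L_E(e^*).$$

The function $F$ is $2$-Lipschitz, $F(0)=0$, and $F(te)=o(t)$ by (i). Moreover,

$$\tilde\rho(u):=\rho(x+u)=\sup_{t\ne0}\frac{|F(u+te)-F(u)-F(te)|}{|t|}.$$

We may assume that $L_E(z)>m$. Fix $0<\theta<L_E(z)-m$ and $\eta>0$.

*Step 1: an inequality for derivatives.* By (ii) and the assumption of the lemma, there is $\delta>0$ such that $\|F'(u)-p\|_E\le m+\eta$ whenever $u\in G_F$, $\|u\|<\delta$ and $\Gamma(x+u)>-\delta$. Fix $0<\kappa<\min\{1,\delta/2,\theta/5\}$. Then all $u\in G_F$ near $0$ satisfy

$$\langle F'(u),e\rangle+\kappa\big(\|F'(u)-p\|_E-m\big)\le\lambda\tilde\rho(u)^2+2\kappa\eta. \tag{3.7}$$

Indeed, if $\Gamma(x+u)>-\delta$, we use the choice of $\delta$ and the bound $\Gamma(x+u)\le\kappa\eta$ from (ii). Otherwise we use $\|F'(u)-p\|_E-m\le2$ and $2\kappa<\delta$.

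*Step 2: a broken line.* There are arbitrarily small $r>0$ and unit vectors $v\in E$, depending on $r$, with

$$|F(rv)-r\langle p,v\rangle|>(m+\theta)r.$$

Replacing $F$ by $u\mapsto-F(-u)$ preserves (3.7), the number $N$, and the other properties of $F$ stated above. After this replacement, if necessary, and a change of the sign of $v$, we have for arbitrarily small $r$

$$F(rv)>(b+\theta)r,\qquad\text{where }b=m+\langle p,v\rangle\ge0. \tag{3.8}$$

Put $N'=N+\kappa$. Choose $\tau>0$ such that

$$|F(se)|\le\kappa^2|s|\quad(|s|\le2\tau),\qquad|F(u)|\le N'\|u\|\quad(u\in E,\ \|u\|\le5\tau).$$

Take $r,v$ as in (3.8) and put $R=r/\kappa$. We choose $r$ so small that $16R\le\kappa\tau$ and (3.7) holds for $\|u\|\le4R$. By (3.8), $b\le\min\{2,N'\}$. Define

$$\chi(s)=(r-\kappa|s|)_+,\qquad\gamma(s)=w+se+\chi(s)v,\qquad\varphi(s)=F(\gamma(s))-b\chi(s).$$

Here $w\in\mathbf X$ is chosen by Proposition 2.2 so that $\|w\|\le\kappa r$ and $\gamma(s)\in G_F$ for almost every $s\in I:=[-R,0]$. On $I$ we have $\|\gamma(s)\|\le4R$.

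The function $\varphi$ is $8$-Lipschitz. The choice of $\tau$ gives

$$|\varphi(s)|\le\min\{4N'(r+|s|),\ 6r+\kappa^2|s|\}\qquad(|s|\le2\tau), \tag{3.9}$$

$$|\varphi(s)|\le2\kappa r+\kappa^2|s|\qquad(R\le|s|\le2\tau). \tag{3.10}$$

By (3.8) and (3.10), $\varphi(0)\ge(\theta-2\kappa)r$ and $|\varphi(-R)|\le3\kappa r$. Put $A=\int_I(\varphi')_+$. Since $\int_I\varphi'>0$, we obtain

$$A\ge(\theta-5\kappa)r,\qquad\int_I(\varphi')^2\le8\int_I|\varphi'|\le16A. \tag{3.11}$$

Almost everywhere on $I$,

$$\varphi'(s)=\langle F'(\gamma(s)),e\rangle+\kappa\big(\langle F'(\gamma(s))-p,v\rangle-m\big).$$

Hence (3.7) implies

$$A\le\lambda\int_I\tilde\rho(\gamma(\xi))^2\,d\xi+2\eta r. \tag{3.12}$$

*Step 3: the integral in (3.12).* Fix $\xi\in(-R,0)$, and consider the quotients that define $\tilde\rho(\gamma(\xi))$. Those with $|t|\ge\tau$ are at most $4\|\gamma(\xi)\|/\tau\le\kappa$.

For $0<|t|<\tau$, put $s=\xi+t$. Then $|s|\le2\tau$ and $\|\gamma(\xi)+te-\gamma(s)\|\le\kappa|t|$. The corresponding quotient is therefore at most

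$$\frac{|\varphi(s)-\varphi(\xi)|}{|s-\xi|}+5\kappa. \tag{3.13}$$

Let $M$ be the function of Proposition 2.3 for $\varphi$ on $I$. If $s\in I$, the fraction in (3.13) is at most $M(\xi)$.

If $s>0$, the fraction is at most $M(\xi)+|\varphi(s)-\varphi(0)|/(s+|\xi|)$. By (3.9), the second term is at most each of

$$8,\qquad\frac{8N'r}{|\xi|}+4N',\qquad\frac{12r}{|\xi|}+\kappa.$$

It is thus at most $\min\{8,12N'r/|\xi|\}$ when $|\xi|\le r$, and at most $\min\{12N',12r/|\xi|\}+\kappa$ when $|\xi|\ge r$.

If $s<-R$, then (3.10) gives $|\varphi(s)-\varphi(-R)|\le6\kappa r+\kappa^2|s+R|$. In this case the fraction is at most $M(\xi)+\min\{8,6\kappa r/(\xi+R)\}+\kappa$.

Altogether,

$$\tilde\rho(\gamma(\xi))\le M(\xi)+\min\Big\{8,\frac{12N'r}{|\xi|}\Big\}+\min\Big\{12N',\frac{12r}{|\xi|}\Big\}+\min\Big\{8,\frac{6\kappa r}{\xi+R}\Big\}+6\kappa.$$

For $a_1,a_2>0$ we have $\int_0^\infty\min\{a_1,a_2/t\}^2dt=2a_1a_2$. Also $\kappa^2R=\kappa r\le N'r$. Proposition 2.3 and (3.11) now give

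$$\int_I\tilde\rho(\gamma(\xi))^2\,d\xi\le C_1(A+N'r)$$

with an absolute constant $C_1\geq1$.

Put $C=2C_1$. Since $\lambda C_1\le1/2$, inequalities (3.11) and (3.12) yield

$$\theta-5\kappa\le A/r\le C\lambda(N+\kappa)+4\eta.$$

Let $\kappa\to0$, then $\eta\to0$, and finally $\theta\to L_E(z)-m$. □

We can now prove the main result.

**Theorem 3.4** *Let $\mathbf X$ be a separable Banach space, $f:\mathbf X\to\mathbb R$ a Lipschitz function, and $Z\subset\mathbf X^*$ a nonempty norm separable set. For all $x_0\in G_f$, $h\in\mathbf U$ and $\varepsilon>0$, there is $x\in G_f$ such that*

$$\|x-x_0\|<\varepsilon,\qquad\langle f'(x),h\rangle>\langle f'(x_0),h\rangle-\varepsilon, \tag{3.14}$$

*and*

$$\operatorname{lip}(f-z)(x)\le\|f'(x)-z\|_*+\varepsilon\operatorname{dist}(f'(x),Z),\quad\forall z\in Z. \tag{3.15}$$

*In particular, for each $\varepsilon>0$ the points $x\in G_f$ satisfying (3.15) are dense in $\mathbf X$.*

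**Proof:** After scaling $f$ and $Z$ by the same factor and decreasing $\varepsilon$, we may assume that $f$ is $1$-Lipschitz and $\varepsilon<1$. Apply Lemma 3.2 with $\lambda=\varepsilon/(4C)$.

Let $v\in\mathbf X$ and $E=\operatorname{span}\{e,v\}$. Weak\* convergence implies convergence in $\|\cdot\|_E$, so Lemma 3.3 applies with $z=e^*$. It gives $L_E(e^*)\le L_E(e^*)/4$. Since $L_E(e^*)$ is finite, it is zero. As $v$ was arbitrary, $x\in G_f$ and $f'(x)=e^*$. Thus (3.14) follows from (3.1).

Next take $E=\mathbf X$ and $z\in Z$, and put $N=\operatorname{lip}(f-e^*)(x)$. By (iii) and Lemma 3.3,

$$\operatorname{lip}(f-z)(x)\le\|e^*-z\|_*+\varepsilon N/4. \tag{3.16}$$

Consequently

$$N\le\operatorname{lip}(f-z)(x)+\|e^*-z\|_*\le2\|e^*-z\|_*+N/4.$$

Taking the infimum over $z\in Z$ gives $N\le\frac83\operatorname{dist}(e^*,Z)$, and (3.15) follows from (3.16). The last assertion holds because $G_f$ is dense and (3.15) becomes stronger as $\varepsilon$ decreases. □

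**Corollary 3.5** *Let $x\in G_f$ satisfy (3.15), and put $d=\operatorname{dist}(f'(x),Z)$. Then, for every $z\in Z$,*

$$\alpha<-\|f'(x)-z\|_*-\varepsilon d\ \Longrightarrow\ (z,\alpha)\in\partial^w_{\rm loc}f(x)\ \Longrightarrow\ \alpha\le-\|f'(x)-z\|_*.$$

*Moreover, $\operatorname{lip}(f-f'(x))(x)\le(2+\varepsilon)d$.*

**Proof:** The implications follow from (2.1), (2.2) and (3.15). The triangle inequality gives $\operatorname{lip}(f-f'(x))(x)\le2\|f'(x)-z\|_*+\varepsilon d$ for all $z\in Z$, which proves the last assertion. □

**Example 3.6** *The constant $2$ cannot be lowered.* Let $f$ be the norm of $\ell_1$ and $Z=\{0\}$. At $x\in G_f$ all coordinates are nonzero, $f'(x)=(\operatorname{sign}x_n)_n$, and $d=1$. Move the $n$th coordinate by $-t\operatorname{sign}x_n$, where $t>|x_n|$. This increases $f-f'(x)$ by $2t-2|x_n|$. Hence $\operatorname{lip}(f-f'(x))(x)=2$.

The next result is the theorem of [9] without the weak\* closure in its hypothesis. That closure can be much larger than the set itself: the unit ball of $c_0$ is norm separable and weak\* dense in the unit ball of $\ell_\infty$.

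**Corollary 3.7** *Let $f$ be a real locally Lipschitz function on an open subset $O$ of a separable Banach space. If the set of its Gâteaux derivatives is norm separable, then $f$ is Fréchet differentiable on a dense subset of $O$.*

**Proof:** Let $Z$ be the set of Gâteaux derivatives of $f$. Take any open ball in $O$ on which $f$ is Lipschitz, and extend $f$ from this ball to a Lipschitz function on $\mathbf X$. Theorem 3.4 gives a point $x$ of the ball that satisfies (3.15). Since $f'(x)\in Z$, we may take $z=f'(x)$, and we get $\operatorname{lip}(f-f'(x))(x)=0$. □

## 4. Weak subdifferentials and separability of the dual

In this section we show that Theorem 3.4 with $\varepsilon=0$ in (3.15) fails, after renorming, in every separable space with nonseparable dual. The failure occurs already for $Z=\{0\}$ and for the one-sided estimate needed for weak subgradients.

**Theorem 4.1** *Let $\mathbf X$ be a separable Banach space with nonseparable dual. There are an equivalent norm on $\mathbf X$ and a Lipschitz function $f:\mathbf X\to\mathbb R$ such that, in this norm,*

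$$\operatorname{lip}^-f(x)>\|f'(x)\|_*,\quad\forall x\in G_f.$$

**Proof:** *Step 1: the norm.* Write $\mathbf X=W\oplus\mathbb R$ and $W=Y\oplus\mathbb R$, where $Y$ is a closed subspace of codimension two. Then $Y^*$ is nonseparable. Take $T$ and $y_Q$ from Proposition 2.4, and extend $T$ to $W$ by $T(y,a)=Ty+a1_\Delta$. Define equivalent norms on $W$ and $\mathbf X$ by

$$\|(y,a)\|_W=\max\Big\{\|T(y,a)\|_\infty,\ \frac{\|y\|+|a|}{5}\Big\},\qquad\|(w,t)\|=\|w\|_W+4|t|.$$

Put $w_Q=(2y_Q,-1)$. As the length of $Q$ tends to infinity,

$$\|Tw_Q-(2\cdot1_Q-1_\Delta)\|_\infty\to0,\qquad\|w_Q\|_W\to1. \tag{4.1}$$

*Step 2: a family of functions of one variable.* Identify the points of $\Delta$ with subsets of $\mathbb N$, and let $(t_n)$ be dense in $\mathbb R$. For a finite set $\beta=\{n_1<\dots<n_k\}$, put

$$\ell_\beta(s)=|t_{n_1}|+|t_{n_2}-t_{n_1}|+\dots+|t_{n_k}-t_{n_{k-1}}|+|s-t_{n_k}|,$$

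and let $\ell_\emptyset(s)=|s|$. For $w\in W$ define

$$\phi_w(s)=\sup\{Tw(\beta)-\ell_\beta(s):\ \beta\text{ finite}\}.$$

Each $\phi_w$ is $1$-Lipschitz, and $\sup_s|\phi_w(s)-\phi_{w'}(s)|\le\|w-w'\|_W$.

For $(w,t)\in\mathbf X$ and $\rho>0$, put

$$\phi^\rho(s)=\max\{\phi_w(s)-\rho,\ \phi_w(t)+\rho-|s-t|\}.$$

We claim that there are $w_j\in W$ such that

$$\|w_j-w\|_W\to\rho\qquad\text{and}\qquad\phi_{w_j}\to\phi^\rho\ \text{ uniformly}. \tag{4.2}$$

Let $\eta>0$, and choose a finite $\beta$ with $Tw(\beta)-\ell_\beta(t)>\phi_w(t)-\eta$. Choose $n$ larger than all elements of $\beta$ such that $|t_n-t|<\eta$, and such that $|Tw(\gamma)-Tw(\beta)|<\eta$ whenever $\gamma$ and $\beta$ agree below $n$. Let $\beta'=\beta\cup\{n\}$, and let $Q$ be any cylinder of length at least $n$ that contains $\beta'$.

By the triangle inequality, $\ell_\gamma\ge\ell_{\beta'}$ for every finite $\gamma\in Q$. Also, $\ell_{\beta'}(s)=\ell_\beta(t_n)+|s-t_n|$ differs from $\ell_\beta(t)+|s-t|$ by at most $2\eta$. Hence

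$$\zeta(s):=\sup\{Tw(\gamma)-\ell_\gamma(s):\ \gamma\in Q\text{ finite}\}$$

differs from $\phi_w(t)-|s-t|$ by at most $4\eta$, for all $s$. If $Q$ is long enough, (4.1) shows that $\phi_{w+\rho w_Q}$ is uniformly within $\eta$ of $\max\{\phi_w-\rho,\ \zeta+\rho\}$, and that $\|\rho w_Q\|_W$ is within $\eta$ of $\rho$. This proves (4.2).

*Step 3: the function.* For a $1$-Lipschitz function $\phi:\mathbb R\to\mathbb R$, put

$$J(\phi,t,r)=2\phi(t)-\phi(t+r)-\phi(t-r),\qquad A_k(\phi,t)=\max_{0\le r\le1/k}\big(J(\phi,t,r)-r\big),$$

$$\Phi(\phi,t)=\phi(t)+\sum_{k\ge1}2^{-k-5}A_k(\phi,t).$$

We have $0\le A_k\le1$, and $A_k$ is $4$-Lipschitz both in $t$ and in $\phi$ (for the uniform distance). The sum of the series is therefore $\frac18$-Lipschitz in each variable. So $g(w,t)=\Phi(\phi_w,t)$ is Lipschitz on $\mathbf X$, and for all $w'\in W$ and $r\ge0$,

$$J(\phi_{w'},t,r)\le2g(w',t)-g(w',t+r)-g(w',t-r)+r/4. \tag{4.3}$$

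We take $f=-g$.

*Step 4: the slope.* Fix $x=(w,t)\in G_g$ and put $L=\operatorname{lip}^-f(x)$. By (4.2),

$$L\ge\limsup_{\rho\downarrow0}\frac{\Phi(\phi^\rho,t)-g(x)}{\rho}. \tag{4.4}$$

We have $\phi^\rho(t)=\phi_w(t)+\rho$ and

$$\phi^\rho(t)-\phi^\rho(s)=\min\{\phi_w(t)-\phi_w(s)+2\rho,\ |s-t|\}. \tag{4.5}$$

It follows that every $1$-Lipschitz function $\psi$ within uniform distance $\rho$ of $\phi_w$ satisfies

$$\psi(t)\le\phi^\rho(t),\qquad A_k(\psi,t)\le A_k(\phi^\rho,t)\quad\text{for all }k. \tag{4.6}$$

Taking $\psi=\phi_w$ and using (4.4), we see that $L\ge1$. Formula (4.5) also gives $J(\phi^\rho,t,\rho)=2\rho$, so

$$A_k(\phi^\rho,t)\ge\rho\quad\text{for }\rho\le1/k. \tag{4.7}$$

*Step 5: the derivative.* Since $g(w,\cdot)$ is differentiable at $t$, inequality (4.3) provides $m\in\mathbb N$ such that $J(\phi_w,t,r)\le r/2$ for $0\le r\le1/m$.

Fix $v\in W$ with $\|v\|_W\le1$, and let $\psi=\phi_{w+\rho v}$. If $8\rho\le r\le1/m$, then $J(\psi,t,r)\le r/2+4\rho\le r$. If $0\le r\le8\rho$, then $J(\psi,t,r)\le o(\rho)+r/4$, uniformly in $r$. This follows from (4.3) and the Fréchet differentiability of $g$ at $x$ along the span of $(v,0)$ and $(0,1)$. Thus $A_m(\psi,t)=o(\rho)$ as $\rho\downarrow0$.

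Use this and (4.7) for the $m$th term of $\Phi$, and (4.6) for all other terms. We obtain

$$g(w+\rho v,t)\le\Phi(\phi^\rho,t)-2^{-m-5}\rho+o(\rho).$$

By (4.4), $\langle g'(x),(v,0)\rangle\le L-2^{-m-5}$, and $m$ does not depend on $v$. Finally, $|\langle g'(x),(0,1)\rangle|\le9/8$. Therefore

$$\|f'(x)\|_*\le\max\{L-2^{-m-5},\ 9/32\}<L.\qquad\square$$

**Corollary 4.2** *For a separable Banach space $\mathbf X$, the following are equivalent.*

*(a) $\mathbf X^*$ is separable.*

*(b) For every equivalent norm and every Lipschitz $f$, there is a dense set of $x\in G_f$ such that $\operatorname{lip}(f-z)(x)=\|f'(x)-z\|_*$ for all $z\in\mathbf X^*$.*

*(c) For every equivalent norm and every Lipschitz $f$, there is $x\in G_f$ such that $(0,\alpha)\in\partial^w_{\rm loc}f(x)$ for all $\alpha<-\|f'(x)\|_*$.*

**Proof:** Theorem 3.4 with $Z=\mathbf X^*$ shows that (a) implies (b). By (2.1) and (2.2), (b) implies (c). By Theorem 4.1 and (2.1), (c) implies (a). □

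## 5. Directional derivatives and optimality conditions

For a Lipschitz function $f$, put

$$f^w(x;h)=\sup\{\langle x^*,h\rangle+\alpha\|h\|:\ (x^*,\alpha)\in\partial^w_{\rm loc}f(x)\}.$$

This is the local version of the supremum that is compared with the directional derivative in [5, 7]. Always

$$f^w(x;h)\le\liminf_{t\downarrow0}q_t(x,h)\le f^\circ(x;h). \tag{5.1}$$

Theorem 3.4 reduces the approximate converse to a covering property of the dual norm. Recall that $h$ is *tangent* to $\Omega$ at $\bar x$ if $\bar x+t_nh_n\in\Omega$ for some $t_n\downarrow0$ and $h_n\to h$.

**Theorem 5.1** *Let $\mathbf X$ be a separable Banach space and $h\in\mathbf U$. The following are equivalent.*

*(a) The half-space $H=\{x^*\in\mathbf X^*:\langle x^*,h\rangle>0\}$ is a union of countably many closed balls.*

*(b) For every Lipschitz $f$, $x_0\in G_f$ and $\varepsilon>0$, there is $x\in G_f$ satisfying (3.14) and*

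$$\langle f'(x),h\rangle-\varepsilon\le f^w(x;h)\le\langle f'(x),h\rangle.$$

*(c) $f^\circ(\bar x;h)=\limsup_{x\to\bar x}f^w(x;h)$ for every Lipschitz $f$ and every $\bar x$.*

*(d) If $\bar x$ is a local minimizer of a Lipschitz function $f:\mathbf X\to\mathbb R$ over a set $\Omega$, and $h$ is tangent to $\Omega$ at $\bar x$, then $\limsup_{x\to\bar x}f^w(x;h)\ge0$.*

**Proof:** Assume (a). By translation, for each rational $c$ the half-space $\{x^*:\langle x^*,h\rangle>c\}$ is a countable union of closed balls. Let $Z$ consist of $0$ and the centers of all these balls. Then $\operatorname{dist}(f'(x),Z)$ is bounded by the Lipschitz constant of $f$. So Theorem 3.4 gives $x\in G_f$ that satisfies (3.14) and

$$\operatorname{lip}(f-z)(x)<\|f'(x)-z\|_*+\varepsilon,\quad\forall z\in Z.$$

For every rational $c<\langle f'(x),h\rangle$, there are $z\in Z$ and $r\ge\|f'(x)-z\|_*$ with $\langle z,h\rangle-r\ge c$. By (2.1), $(z,-r-\varepsilon)\in\partial^w_{\rm loc}f(x)$. Hence $f^w(x;h)\ge c-\varepsilon$. Together with (5.1), this proves (b).

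Statement (c) follows from (b), (2.3), (5.1) and the upper semicontinuity of $f^\circ(\cdot;h)$. Statement (d) follows from (c), since its assumptions imply $f^\circ(\bar x;h)\ge0$.

Suppose now that (a) fails. Call a set *small* if it is covered by countably many closed balls contained in $H$. For some $n$, the set

$$K=\{x^*\in n\mathbf B^*:\ \langle x^*,h\rangle\ge1/n\}$$

is not small. In the weak\* topology $K$ is compact and metrizable, so the union of its small relatively open subsets is small. Let $D$ be the complement of this union in $K$. Then $D$ is nonempty and weak\* compact, and none of its nonempty relatively open subsets is small.

Put $g(x)=\min_{a\in D}\langle a,x\rangle$. Let $(z,\alpha)$ be a weak subgradient of $g$ at $x$ on $x+s\mathbf B$, where $s>0$, and let $\delta>0$. If $a\in D$ and $\langle a,x\rangle<g(x)+s\delta$, then for all $v\in\mathbf U$,

$$g(x)+s\delta+s\langle a,v\rangle>g(x+sv)\ge g(x)+s\langle z,v\rangle+s\alpha.$$

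Thus the closed ball with center $z$ and radius $\delta-\alpha$ contains a nonempty relatively open subset of $D$. It cannot lie in $H$, so $\langle z,h\rangle+\alpha\le\delta$. We conclude that $g^w(x;h)\le0$ for every $x$.

Choose $h^*\in\mathbf X^*$ with $\langle h^*,h\rangle=1$, and put $f=g-h^*/n$. The origin minimizes $f$ over $\Omega=\{th:t\ge0\}$, while $f^w(x;h)\le-1/n$ for every $x$. Hence (d) fails. □

**Example 5.2** Condition (a) holds if there is a norm separable $Z$ such that each $a\in H$ satisfies $\|a-z\|_*<\langle z,h\rangle$ for some $z\in Z$. Indeed, one can then take centers in a countable dense subset of $Z$ and rational radii. This applies to every $h$ when $\mathbf X^*$ is separable.

It also applies to every unit vector $h=(h_1,h_2)$ of $\ell_1\oplus_1Y$, where $Y\neq\{0\}$ has separable dual. Given $a=(a_1,a_2)\in H$, put $r=\|a_1\|_\infty$ and

$$z_n=\big(\pi_n(a_1+r\operatorname{sign}h_1),\ a_2+rh_2^*\big)\in c_0\times Y^*.$$

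Here $\pi_n$ keeps the first $n$ coordinates, and $h_2^*$ is a unit functional that norms $h_2$. Then $\|a-z_n\|_*\le r$ and $\langle z_n,h\rangle\to\langle a,h\rangle+r>r$.

In $L_1[0,1]$, the condition fails for every $h$. Let $f=-\|\cdot\|_1$ and $(z,\alpha)\in\partial^w_{\rm loc}f(x)$. Testing with increments supported on sets of small measure on which $|z|$ is close to $\|z\|_\infty$ gives $\alpha\le-1-\|z\|_\infty$. So $f^w(x;h)\le-1$ for all $x$, whereas $f^\circ(0;h)=1$.

We end with a sufficient condition that complements the necessary condition (d).

**Corollary 5.3** *Suppose that condition (a) of Theorem 5.1 holds for every $h\in\mathbf U$. Let $f:\mathbf X\to\mathbb R$ be Lipschitz, and let $\Omega$ be star-shaped with respect to $\bar x$. If*

$$\limsup_{y\to x}f^w(y;\bar x-x)\le0,\quad\forall x\in\Omega,$$

*then $\bar x$ minimizes $f$ over $\Omega$.*

**Proof:** By (c) and positive homogeneity, $f^\circ(x;\bar x-x)\le0$ for all $x\in\Omega$. Hence, for each $x\in\Omega$, the Lipschitz function $t\mapsto f(x+t(\bar x-x))$ has nonpositive derivative almost everywhere on $[0,1]$. Therefore $f(\bar x)\le f(x)$. □
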